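\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SW}{{\rm SW}}
\newcommand{\Aut}{{\rm Aut}}

\begin{document}

\title{Symmetry and Entropy of Small-World Graphs:\\ Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetry makes a graph predictable: when its vertex pairs are read one at
a time, many of them have to repeat a value already seen. We turn this
observation into a short proof of the asymmetry theorem of Kontoyiannis,
Lim, Papakonstantinopoulou and Szpankowski. In their small-world model, a
cycle on $n$ vertices receives independent chords, with probabilities that
decay as a power $a\in(0,1)$ of the distance. The mean degree is about
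$2b_n$, where $b_n\to\infty$ and $b_n=o(n^{1-a})$. The theorem says that,
if $b_n/\log n\to\infty$, the probability of a nontrivial automorphism is
$O(n^{-t})$ for every $t>0$. Our proof reads the pairs once forwards and
once backwards, and multiplies the two resulting bounds. It needs no
concentration inequality, no moment estimates and no cycle decomposition.
We also give short proofs of the entropy estimates for this model. These do
not require $b_n/\log n\to\infty$, and they correct a constant in the
original expansion.
\end{abstract}

\section{Introduction}

The purpose of this note is to give elementary proofs of the symmetry and
compression properties of the small-world graphs studied by Kontoyiannis,
Lim, Papakonstantinopoulou and Szpankowski~\cite{klps}. Their model
$\SW(a,b_n)$, a relative of those in~\cite{ws,nw,kleinberg}, consists of a
fixed cycle on $n$ vertices together with independent random chords. A chord
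spanning distance $k$ appears with probability proportional to $k^{-a}$, and
the mean degree is about $2b_n$. Throughout, $a\in(0,1)$, $b_n\to\infty$ and
$b_n=o(n^{1-a})$.

Under the further assumption that $b_n/\log n\to\infty$, it is shown
in~\cite[Theorem~3.4]{klps} that such a graph $G_n$ has a nontrivial
automorphism with probability $O(n^{-t})$, for every $t>0$. Under the same
assumption, that paper estimates the entropies of $G_n$ and of its
unlabelled version $S_n$, which determine how far these objects can be
compressed.

\medskip
\noindent
{\bf Symmetry and predictability.}
The proof of asymmetry in~\cite{klps} follows Kim, Sudakov and
Vu~\cite{ksv}. It attaches to each permutation a \emph{defect}, which
measures how far the permutation is from being an automorphism. The mean of
the defect is bounded below, and a variance parameter is bounded above and
below, using Euler--Maclaurin expansions in three ranges of $a$. A
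bounded-difference property is then verified, so that the concentration
inequality of~\cite{aks} can be applied.

But only the probability of \emph{zero} defect matters, and it can be
bounded directly. List the vertex pairs in any order. If $\pi$ is an
automorphism, the status of each pair listed after its image under $\pi$ can
be predicted from the earlier ones. The pairs listed before their images
become predictable when the list is read from the other end. So every pair
moved by $\pi$ is predictable in one of the two readings, and a long run of
correct predictions is unlikely.

\medskip
\noindent
{\bf Contributions.}
Theorem~\ref{thm:asym} is the asymmetry theorem of~\cite{klps}, with the same
hypotheses and with an explicit finite-$n$ bound. The entire proof consists
of Lemma~\ref{lem:two} and one paragraph of counting.
Proposition~\ref{prop:converse} shows that the assumption
$b_n/\log n\to\infty$ is necessary for the stated rate of decay.

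The entropy results of~\cite{klps} are also reproved, now without that
assumption. The graph entropy (Theorem~\ref{thm:H}) comes from one comparison
between a sum and an integral. The constant we obtain differs from the one
printed in~\cite{klps}, where there is an arithmetical slip; we locate it
after the proof. The bound on $H(G_n|S_n)$ (Theorem~\ref{thm:cond}) is
obtained in a stronger form, with Jensen's inequality replacing a tail
estimate for the maximum degree. The structural entropy
(Corollary~\ref{cor:S}) follows. No result from~\cite{klps} or from the other
references is used in any proof.

\medskip
\noindent
{\bf Prior work.}
Proving asymmetry by a union bound over permutations goes back to Erd\H{o}s
and R\'enyi~\cite{er}, and the threshold for the Erd\H{o}s--R\'enyi (ER) model
is due to Wright~\cite{wright}. The arguments closest to ours are those of
Cullina and Kiyavash~\cite[Section~IV-B]{ck} and of Zhao and
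Zhao~\cite[Lemma~2.3, first case]{zz}, both for identically distributed
edges. They decompose the action of a permutation on vertex pairs into
cycles, factorize over the cycles, and compare each nontrivial cycle with a
cycle of length two. In~\cite{zz} the comparison is the inequality
$p^j+(1-p)^j\leq(p^2+(1-p)^2)^{j/2}$, $j\geq2$.

We keep the standard outer part of those proofs, namely the count of moved
pairs and the geometric series over the number of moved vertices.
Lemma~\ref{lem:two} replaces the three steps involving cycles. It loses a
constant factor in the exponent, which is immaterial here, and it applies as
it stands to unequal probabilities and to deterministic edges. The device of
using an order together with its reverse is borrowed from the folklore proof
that every loopless digraph is the union of two acyclic ones.

Related problems for inhomogeneous graphs are studied in the literature on
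graph matching~\cite{ls,rs}. For randomly perturbed graphs, the harder task
of efficient canonical labelling is treated in~\cite{grs,akm}. The structural
entropy of ER graphs was determined by Choi and Szpankowski~\cite{cs}. Aldous
and Ross~\cite{ar} used comparisons with integrals, as we do, to compute the
entropy of a different small-world model.

\medskip
\noindent
{\bf Paper organization.}
Section~\ref{s:prelim} contains the notation and the key lemma.
Section~\ref{s:model} defines the model and proves asymmetry, and
Section~\ref{s:entropy} treats entropy. Two routine verifications, neither of
which is needed for the asymmetry theorem, are in the Appendix.

\section{Preliminaries: Symmetry and Entropy}
\label{s:prelim}

\subsection{Graphs, structures, and symmetry}

All graphs are simple and undirected, with vertex set $V=\{1,\ldots,n\}$. For
a pair $e=\{u,v\}$ of distinct vertices, $X_e$ is the indicator that $e$ is
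an edge. A permutation $\pi$ of $V$ acts on pairs by
$\pi(e)=\{\pi(u),\pi(v)\}$. It belongs to the automorphism group $\Aut(G)$
exactly when $X_e=X_{\pi(e)}$ for all $e$. We call $G$ \emph{symmetric} if
$\Aut(G)$ contains a permutation other than the identity. The
\emph{structure} of $G$ is its isomorphism class.

\begin{lemma}[Two readings]
\label{lem:two}
Let $X_1,\ldots,X_N$ be independent binary random variables, and write
$m_i=\max_x\Pr(X_i=x)$. For any map $\sigma$ from $\{1,\ldots,N\}$ to itself,
the event $A=\{X_i=X_{\sigma(i)}\mbox{ for all }i\}$ satisfies,
$$\Pr(A)^2\leq\prod_{i:\,\sigma(i)\neq i}m_i.$$
\end{lemma}

\begin{proof}
Reveal $X_1,X_2,\ldots,X_N$ in turn. If $\sigma(i)<i$, then $X_{\sigma(i)}$
is already known when $X_i$ is revealed, so, whatever the past, the two agree
with conditional probability at most $m_i$. This gives the first bound below,
and revealing the variables in the opposite order gives the second:
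$$\Pr(A)\leq\prod_{i:\,\sigma(i)<i}m_i,
\qquad
\Pr(A)\leq\prod_{i:\,\sigma(i)>i}m_i.$$
Multiplying them proves the lemma.
\end{proof}

\subsection{Entropy}

Logarithms are natural, and $H$ denotes Shannon entropy. The structure $S_n$
of a random graph $G_n$ is a function of $G_n$, so,
\begin{equation}
H(G_n)=H(S_n)+H(G_n|S_n).
\label{eq:chain}
\end{equation}
For $p\in(0,1)$ we have $p\leq-\log(1-p)\leq p/(1-p)$. Hence the entropy
$h(p)=-p\log p-(1-p)\log(1-p)$ of a Bernoulli variable can be written as,
\begin{equation}
h(p)=p\,[\log(1/p)+1-\theta(p)],\qquad 0\leq\theta(p)\leq p.
\label{eq:h}
\end{equation}

\section{The small-world model}
\label{s:model}

Place $V$ on a circle, so that the distance between $u$ and $v$ is
$\min\{|u-v|,n-|u-v|\}$. The $n$ pairs at distance one form the \emph{ring},
and all other pairs are called \emph{chords}. Fix $a\in(0,1)$ and a positive
sequence $\{b_n\}$ with,
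\begin{equation}
b_n\to\infty\qquad\mbox{and}\qquad b_n=o(n^{1-a}).
\label{eq:standing}
\end{equation}
The graph $G_n\sim\SW(a,b_n)$ contains the ring, and it contains each chord
at distance $k$ independently, with probability,
$$p_n(k)=c_nk^{-a},\qquad\mbox{where}\quad c_n=b_n(1-a)(2/n)^{1-a}.$$
This is the model of~\cite{klps}, except that we do not need $\{b_n\}$ to be
monotone. Since $c_n\to0$, we may and do assume from now on that $n\geq8$ and
$c_n\leq1/2$. No distance exceeds $n/2$, so every chord probability
satisfies,
\begin{equation}
q_n\leq p_n(k)\leq c_n\leq\frac12,
\qquad\mbox{where}\quad q_n:=c_n(n/2)^{-a}=\frac{2(1-a)b_n}{n}.
\label{eq:q}
\end{equation}

\subsection{Mean degree}

The estimates in this subsection are used only for
Proposition~\ref{prop:converse} and in Section~\ref{s:entropy}.

\begin{proposition}[SW mean degree]
\label{prop:mean}
The mean degree $\mu_n$ of each vertex of $G_n\sim\SW(a,b_n)$ satisfies,
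$$2b_n\big[1-(4/n)^{1-a}\big]\leq\mu_n-2\leq2b_n.$$
\end{proposition}

The distances spanned by the chords at a given vertex, divided by $n/2$, are
the numbers $x_j=2\min\{j,n-j\}/n$, for $2\leq j\leq n-2$. The corresponding
probabilities are,
\begin{equation}
q_nx_j^{-a}=\frac{2b_n}{n}f(x_j),\qquad\mbox{where}\quad f(x)=(1-a)x^{-a}.
\label{eq:f}
\end{equation}
Sums over these chords are therefore Riemann sums. The following comparison
is checked in the Appendix.

\begin{lemma}
\label{lem:riemann}
If $g$ is nonnegative, nonincreasing and integrable on $(0,1]$, then,
$$\int_{4/n}^1g(x)\,dx\;\leq\;R_n(g):=\frac1n\sum_{j=2}^{n-2}g(x_j)
\;\leq\;\int_0^1g(x)\,dx.$$
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
By~\eqref{eq:f} we have $\mu_n=2+2b_nR_n(f)$, and the lemma gives,
\begin{equation}
1-(4/n)^{1-a}\leq R_n(f)\leq1,
\label{eq:Rf}
\end{equation}
which is the claim.
\end{proof}

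\subsection{Asymmetry}

\begin{theorem}[SW asymmetry]
\label{thm:asym}
Let $G_n\sim\SW(a,b_n)$ with $a\in(0,1)$. Whenever $n\geq8$ and
$c_n\leq1/2$,
$$\Pr(G_n\mbox{ is symmetric})\leq4n^2e^{-(1-a)b_n/2}.$$
In particular, if $b_n=o(n^{1-a})$ and $b_n/\log n\to\infty$, this
probability is $O(n^{-t})$ for every $t>0$.
\end{theorem}

\begin{proof}
Let $\pi$ be a permutation that moves exactly $d$ vertices. If $\pi(u)\neq u$
and $v\notin\{u,\pi(u)\}$, then $\pi$ moves the pair $\{u,v\}$, because its
image contains $\pi(u)$. Discarding the two ring pairs at $u$, we see that
each moved vertex lies in at least $n-4\geq n/2$ moved chords. A chord has
two ends, so at least $dn/4$ chords are moved.

Apply Lemma~\ref{lem:two} to the indicators $X_e$, listed in any order, with
$\sigma(e)=\pi(e)$. By~\eqref{eq:q}, $m_e\leq1-q_n$ for chords, while $m_e=1$
on the ring. Hence,
$$\Pr\big(\pi\in\Aut(G_n)\big)\leq(1-q_n)^{dn/8}\leq e^{-d(1-a)b_n/4}.$$
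At most $\binom nd d!\leq n^d$ permutations move exactly $d$ vertices, and
$d\geq2$ unless $\pi$ is the identity. So, with $z=ne^{-(1-a)b_n/4}$,
$$\Pr(G_n\mbox{ is symmetric})\leq\min\Big\{1,\sum_{d\geq2}z^d\Big\}
\leq4z^2,$$
since the series is at most $2z^2$ when $z\leq1/2$, and $4z^2>1$ otherwise.
\end{proof}

\noindent
{\bf Remark.}
Unlike a factorization over cycles, this argument does not really need
independence. The proof of Lemma~\ref{lem:two} works whenever
$\Pr(X_i=x\,|\,X_j,\,j\neq i)\leq m_i$ almost surely for both values of $x$,
since averaging gives the same bound conditional on only the earlier, or only
the later, variables. So consider any random graph, and a fixed set of
exceptional pairs with at most $\Delta$ of them at each vertex. Suppose that
every other pair, given the rest of the graph, is an edge with probability in
$[q,1-q]$. The count above, with $n-2-\Delta$ in place of $n-4$, shows that
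the graph is symmetric with probability at most $4n^2e^{-q(n-2-\Delta)/2}$.

\medskip

The growth condition in Theorem~\ref{thm:asym} cannot be weakened without
losing the rate. The proof of this is in the Appendix.

\begin{proposition}[Converse]
\label{prop:converse}
Let $G_n\sim\SW(a,b_n)$, with $\{b_n\}$ as in~\eqref{eq:standing}. For all
large $n$,
$$\Pr(G_n\mbox{ is symmetric})\geq n^{-2}e^{-8b_n}.$$
Consequently, this probability is $O(n^{-t})$ for every $t>0$ only if
$b_n/\log n\to\infty$.
\end{proposition}

\section{Entropy of small-world graphs and structures}
\label{s:entropy}

\subsection{Graph entropy}

\begin{theorem}[SW graph entropy]
\label{thm:H}
Let $G_n\sim\SW(a,b_n)$, with $a\in(0,1)$, $b_n\to\infty$ and
$b_n=o(n^{1-a})$. Then,
$$H(G_n)=nb_n\big[\log n-\log b_n-K_a+o(1)\big],$$
where,
\begin{equation}
K_a=\log\big(2(1-a)\big)+\frac{a}{1-a}-1.
\label{eq:K}
\end{equation}
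\end{theorem}

\begin{proof}
Let $g(x)=f(x)\log(1/x)$. The chords are independent and each has two ends,
so~\eqref{eq:h} and~\eqref{eq:f} give,
$$H(G_n)=\frac n2\sum_{j=2}^{n-2}h(q_nx_j^{-a})
=nb_n\Big\{R_n(f)\big[\log(1/q_n)+1+O(c_n)\big]-aR_n(g)\Big\}.$$
The function $g$ is nonnegative and nonincreasing, with integral $1/(1-a)$
over $(0,1]$, so $R_n(g)\to1/(1-a)$ by Lemma~\ref{lem:riemann}. Also,
$R_n(f)=1+O(n^{a-1})$ by~\eqref{eq:Rf}, while $\log(1/q_n)=O(\log n)$ and
$c_n\to0$. The expression in braces is therefore
$\log(1/q_n)+1-a/(1-a)+o(1)$. Substituting $q_n=2(1-a)b_n/n$ gives the
result.
\end{proof}

\noindent
{\bf Remark.}
Theorem~4.2 and Corollary~4.3 of~\cite{klps} are stated with the constant,
$$C_a=\frac{a(1+\log2)}{1-a}+\log\big((1-a)2^{1-a}\big)-1
=K_a+\frac{a^2\log2}{1-a},$$
in place of $K_a$. The discrepancy arises in the Appendix of that paper, in
the evaluation of $anc_n\sum_kk^{-a}\log k$, where the quantity
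$\log2+1/(1-a)$ is recorded as $(1+\log2)/(1-a)$. Once this is repaired, the
computation there also yields $K_a$.

\subsection{Structural entropy}

\begin{theorem}[SW conditional entropy]
\label{thm:cond}
If $S_n$ is the structure of $G_n\sim\SW(a,b_n)$, then,
$$H(G_n|S_n)\leq n\log(2b_n+2)+\log n.$$
\end{theorem}

Under~\eqref{eq:standing}, for large $n$ we have $2b_n+2\leq4b_n$ and
$\log b_n\leq n\log(5/4)$. So this implies the bound
$n\log b_n+n\log5+\log(n/b_n)+O(1)$ of~\cite[Theorem~4.4]{klps}. The idea of
counting the possible positions of the ring is taken from that paper. The
simplification is to keep the individual degrees in the count, instead of
their maximum.

\begin{proof}
Let $\tau(S)$ be the number of graphs that have structure $S$ and contain the
ring, and let $G$ be one of them. Any such graph $G'$ is determined by $G$
and an isomorphism $\varphi$ from $G'$ to $G$. In turn, $\varphi$ is
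determined by $\varphi(1)$ and the successor map
$\varphi(i)\mapsto\varphi(i+1)$, with indices modulo $n$. Since $G'$ contains
the ring, this map sends each vertex to one of its neighbours in $G$. Hence
$\tau(S)\leq n\prod_v\deg_G(v)$.

Given $S_n$, the graph $G_n$ takes at most $\tau(S_n)$ values. So, by
Jensen's inequality,
$$H(G_n|S_n)\leq E[\log\tau(S_n)]
\leq\log n+\sum_{v\in V}E[\log\deg_{G_n}(v)]\leq\log n+n\log\mu_n,$$
and $\mu_n\leq2b_n+2$ by Proposition~\ref{prop:mean}.
\end{proof}

When $b_n\to\infty$ this bound is $o(nb_n)$. Thus~\eqref{eq:chain} and
Theorem~\ref{thm:H} give:

\begin{corollary}[SW structural entropy]
\label{cor:S}
If $a\in(0,1)$, $b_n\to\infty$ and $b_n=o(n^{1-a})$, then the structure $S_n$
of $G_n\sim\SW(a,b_n)$ has entropy,
$$H(S_n)=nb_n\big[\log n-\log b_n-K_a+o(1)\big],$$
with $K_a$ as in~\eqref{eq:K}.
\end{corollary}

\section{Conclusions}

The asymmetry theorem for $\SW(a,b_n)$ rests on a single feature of the
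model: any guess about a chord, based on the other pairs, is wrong with
probability at least $q_n$, and $nq_n/\log n\to\infty$. The particular shape
of the connection probabilities plays no further part in it. That shape does
enter the entropy expansions, through the constant $K_a$, and those
expansions do not depend on asymmetry.

Two questions are not addressed here. Proposition~\ref{prop:converse}
concerns only the rate $O(n^{-t})$, and it does not determine how small $b_n$
can be if the probability of symmetry is merely required to vanish. Also,
Theorem~\ref{thm:cond} is only an upper bound, and it would be interesting to
know the true order of $H(G_n|S_n)$.

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:riemann}]
Among the $x_j$, the value $2k/n$ occurs twice for each integer $k$ with
$2\leq k<n/2$, and once for $k=n/2$ if $n$ is even. By monotonicity,
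$$\int_{2k/n}^{\min\{2(k+1)/n,\,1\}}g(x)\,dx
\;\leq\;\frac2n\,g\Big(\frac{2k}{n}\Big)
\;\leq\;\int_{2(k-1)/n}^{2k/n}g(x)\,dx.$$
The intervals on the left, for $2\leq k<n/2$, cover $[4/n,1]$. Those on the
right, for $2\leq k\leq n/2$, lie in $(0,1]$ and have disjoint interiors.
Since $g\geq0$, summing over $k$ gives both bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Suppose that the chords $\{1,4\}$ and $\{2,5\}$ are present, and that all
other chords meeting $\{2,4\}$ are absent. Then the vertices $2$ and $4$ both
have neighbourhood $\{1,3,5\}$, so exchanging them is an automorphism.

By Proposition~\ref{prop:mean}, the probabilities of the chords meeting
$\{2,4\}$ sum to at most $4b_n$. Using~\eqref{eq:q} and the inequality
$1-p\geq e^{-2p}$ for $0\leq p\leq1/2$, the event above has probability at
least $q_n^2e^{-8b_n}$. This proves the bound, because $q_n\geq1/n$ for large
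$n$. Finally, if $n^{-2}e^{-8b_n}=O(n^{-t})$, then
$\liminf_nb_n/\log n\geq(t-2)/8$. Letting $t\to\infty$ gives the last
assertion.
\end{proof}

\end{document}
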